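# The Cost of Stability of Buyer Coalitions under Wholesale Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the combinatorial coalition formation problem, buyers pool their orders to obtain unit prices that are non-increasing in the volume. Each buyer purchases at most one bundle, and utility is transferable. We ask how much a coordinator must distribute, relative to the optimal surplus, so that no group prefers to buy on its own. When all bundles are singletons, the supremum of this ratio over markets with $m\ge3$ products is exactly $m(m-1)/(2(m-2))$. This is also the integrality gap of the formulation that convexifies every product separately. For arbitrary bundles, the ratio is bounded by a doubly exponential function of $m$ alone, and it can be exponential in $m$. If every price function takes at most $L$ values, with $\log_2 m\le L\le m/8$, the worst case over arbitrary bundles is $\Theta(mL)$.

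*Keywords:* Coalition formation, core, cost of stability, integrality gap

## 1. Introduction

Group-buying platforms collect small orders until they qualify for a wholesale price. Dávila-Gálvez, Labbé, Marianov, Ordóñez and Semet [5] give mixed-integer formulations for the coordinator of such a platform, who assigns bundles to buyers so as to maximize the total surplus. This is the Combinatorial Coalition Formation (CCF) problem. They point out that an optimal solution may include buyers who lose money but push an order over a discount threshold, so that the coordinator has to redistribute the surplus afterwards.

Redistribution may not keep the buyers together. The price lists are public, and any group that receives less than it could obtain alone may place its own order. The coordinator then needs a subsidy. A platform typically has many buyers and few products: the experiments in [5] have up to 1000 buyers and at most 15 products. We therefore ask the following question. *Does the number of products alone bound the payout needed for stability, relative to the surplus, and what is the best bound?*

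### 1.1. Related work

Yamamoto and Sycara [13] and Li, Sycara and Scheller-Wolf [10] study stable cost sharing within buyer coalitions. Lu and Boutilier [11] consider several vendors of one product type, which corresponds to singleton bundles. They show that transfers make an efficient assignment stable against unilateral deviations. Coviello, Chen and Franceschetti [3] extend this to bundle discounts. We allow deviations by arbitrary groups.

Bachrach et al. [1] introduced the cost of stability. For superadditive games with $n$ players, which include ours, they show that $\sqrt n$ times the value of the grand coalition suffices. This bound is asymptotically tight for that class, and it improves to a constant for anonymous games. Bounds in terms of treewidth and related parameters are known when coalitions must be connected in a network [2, 12]. Our buyers are heterogeneous and may form any group. We know of no earlier analysis of the cost of stability of CCF in terms of the number of products.

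The link between cores and linear relaxations is classical; see [7] for facility location. Disaggregation of piecewise linear costs is studied in [4], and the single-product polytope used below appears in the work on value disjunctions [8]. Our rounding starts from the forest structure of a vertex, an idea taken from Lenstra, Shmoys and Tardos [9].

### 1.2. Our contribution

Let $v$ be the optimal surplus and $v^*$ the least stable payout.

For singleton bundles, we determine the supremum $\gamma(m)$ of $v^*/v$ for every number $m$ of products (Theorems 1 and 2):

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | $m\ge3$ |
|---|---|---|---|---|---|---|---|
| $\gamma(m)$ | 1 | 2 | 3 | 3 | 10/3 | 15/4 | $\frac{m(m-1)}{2(m-2)}$ |

The upper bound holds for all non-increasing prices, and two price levels per product suffice to approach it. In the upper bound, $m$ can be replaced by any $c\ge 3$ such that the products split into $c$ classes with no buyer listing two products of one class.

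For arbitrary bundles, the number of price levels matters. With at most $L$ levels per product and $n$ buyers, we prove
$$v^*/v=O\big(m(\min\{L,\log 2n\}+\log 2m)\big)$$
(Theorem 3). The resulting bound $O(mL)$ is tight for $\log_2m\le L\le m/8$. Without a limit on $L$, the ratio can be $2^{\Omega(m)}$ (Theorem 4). It is nevertheless bounded by a function of $m$ alone (Theorem 5).

### 1.3. Outline of paper

Section 2 defines the game and relates it to a strengthened formulation. Section 3 treats singleton bundles and Section 4 treats general bundles. Section 5 concludes.

## 2. Problem definition and formulations

### 2.1. Problem description

There is a set $\mathcal J$ of $n$ buyers and a set $\mathcal K$ of $m$ products. Buyer $j$ has a list $\mathcal B_j$ of non-empty bundles $b\subseteq\mathcal K$, with reservation prices $r_j(b)\ge0$. The unit price $p_k(z)\ge0$ of product $k$ is non-increasing in the volume $z\ge1$. We write $a^+=\max\{a,0\}$ and $\pi(S)=\sum_{j\in S}\pi_j$.

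A *configuration* $\sigma$ consists of a set $S(\sigma)$ of buyers and a bundle $\sigma_j\in\mathcal B_j$ for each of them. Let $z_k(\sigma)$ be the number of these buyers who receive product $k$. The utilities and the surplus are
$$u_\sigma(j)=r_j(\sigma_j)-\sum_{k\in\sigma_j}p_k(z_k(\sigma)),\qquad w(\sigma)=\sum_{j\in S(\sigma)}u_\sigma(j).$$

Let $v(S)=\max\{w(\sigma):S(\sigma)\subseteq S\}$ and $v=v(\mathcal J)$. A payoff vector $\pi\ge0$ is *stable* if $\pi(S)\ge v(S)$ for all $S$. Let $v^*$ be the least total of a stable vector. By linear programming duality,
$$v^*=\max\Big\{\sum_\sigma\lambda_\sigma w(\sigma):\ \lambda\ge0,\ \sum_{\sigma:\,j\in S(\sigma)}\lambda_\sigma\le1\ \ (j\in\mathcal J)\Big\}.\tag{1}$$
The required subsidy is $v^*-v$, and the core is non-empty exactly when it vanishes. Since $v=0$ implies $v^*=0$, we assume $v>0$.

#### 2.1.1. Example

Take three products and three groups of nine buyers, indexed modulo 3. Group $i$ values product $i$ at 10 and product $i-1$ at 9. Every product costs 10 per unit up to nine units, and 9.8 per unit from ten units on.

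Group $i$ and one member of group $i+1$ obtain surplus $99-98=1$, the most that product $i$ can give. Any positive surplus on product $i$ needs all of group $i$ and someone from group $i+1$. No two products can therefore both be profitable, and $v=1$. Averaging the stability constraints of these ten-buyer coalitions gives $v^*\ge2.7$.

### 2.2. A strengthened formulation for singleton bundles

Suppose all bundles are singletons. Let $\mathcal J_k\neq\emptyset$ be the set of buyers who list $k$, and let $r_{k,j}$ be their reservation prices. The surplus of a group $S\subseteq\mathcal J_k$ buying $k$ is
$$f_k(S)=\sum_{j\in S}r_{k,j}-|S|\,p_k(|S|),\qquad f_k(\emptyset)=0.$$
Let $y_{k,j}$ indicate that $j$ buys $k$, with $y_{k,j}=0$ for $j\notin\mathcal J_k$. Let $x_{k,l}$ indicate that the volume of $k$ is $l\in\{1,\dots,|\mathcal J_k|\}$. Consider the linear program
$$
\begin{aligned}
(\mathrm{GPF}^+)\quad\max_{x,y\ge0}\ &\sum_{k,j}r_{k,j}y_{k,j}-\sum_{k,l}l\,p_k(l)x_{k,l}\\
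\text{s.t. }\ &\sum_ky_{k,j}\le1&&(j\in\mathcal J),&&\text{(2a)}\\
&\sum_lx_{k,l}\le1,\quad\sum_jy_{k,j}=\sum_ll\,x_{k,l}&&(k\in\mathcal K),&&\text{(2b)}\\
&\sum_{j\in S}y_{k,j}\le\sum_l\min\{l,|S|\}\,x_{k,l}&&(k\in\mathcal K,\ S\subseteq\mathcal J_k).&&\text{(2c)}
\end{aligned}
$$

Without (2c), this is the linear relaxation of the Generic Price Function formulation of [5]. That relaxation has unbounded gap even for one product. With $p(1)=1$, $p(2)=1/2$ and reservation prices $1+\varepsilon$ and $0$, its value is $1/2+\varepsilon$, whereas $v=\varepsilon$.

The next proposition combines known ingredients: the single-product hull [8] and the capped equal-share rule [13].

**Proposition 1.** *For each product, (2b), (2c) and nonnegativity describe the convex hull of its integer solutions. The value of $(\mathrm{GPF}^+)$ is $v^*$.*

*Proof.* The Gale–Ryser theorem [6] concerns nonnegative integers $Y_j$ and $s(t)$ with equal totals. They are the row and column sums of a 0–1 matrix if and only if $Y(S)\le\sum_t\min\{s(t),|S|\}$ for every set $S$ of rows. Multiply a rational solution for product $k$ by a common denominator $N$. The theorem then writes it as the average of $N$ integer solutions, one per column. This proves the first claim.

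Thus $(\mathrm{GPF}^+)$ chooses a probability distribution over groups for each product, subject to (2a). By (1), its value is at most $v^*$. Dualizing (2a), the value equals $\pi(\mathcal J)+\sum_kg_k$ for some $\pi\ge0$, where
$$g_k=\max_{S\subseteq\mathcal J_k}\big(f_k(S)-\pi(S)\big)\ge0.$$

Fix $k$ and put $r'_j=r_{k,j}-\pi_j$. Choose $h$ so that the numbers $\pi^k_j=(r'_j-h)^+$, $j\in\mathcal J_k$, sum to $g_k$. For non-empty $S\subseteq\mathcal J_k$, put $q=p_k(|S|)$ and
$$\Delta=f_k(S)-\pi(S)-\pi^k(S)=\sum_{j\in S}\big(\min\{r'_j,h\}-q\big).$$
If $h\le q$, then $\Delta\le0$. Otherwise, let $S'=S\cup\{j\in\mathcal J_k:r'_j>h\}$. Since $p_k(|S'|)\le q$,
$$g_k\ge\sum_{j\in S'}(r'_j-q)\ge g_k+\Delta,$$
so again $\Delta\le0$. Every configuration is a disjoint union of single-product groups. Hence $\pi+\sum_k\pi^k$ is stable, and its total is the value of $(\mathrm{GPF}^+)$. □

## 3. Singleton bundles

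Partition the products into *classes* so that no buyer lists two products of one class. Taking one class per product is always possible. Let $v_{C,C'}$ be the optimal surplus when only the products of $C\cup C'$ are sold.

**Theorem 1.** *If all bundles are singletons and there are $c\ge3$ classes, then*
$$(c-2)\,v^*\le\sum_{\{C,C'\}}v_{C,C'},$$
*where the sum is over pairs of distinct classes. In particular, $v^*\le\frac{c(c-1)}{2(c-2)}\,v$.*

We build $N$ configurations for each pair of classes, so that each product takes part in $(c-1)N$ of them. The product may stay idle in $N$ of these. In the others, it will recover its full fractional surplus on average.

### 3.1. Structure of a vertex

Let $(x,y)$ be an optimal vertex of $(\mathrm{GPF}^+)$, let $N$ be a common denominator, and put $Y=Ny$. List the volumes of product $k$ as $s_k(1)\ge\dots\ge s_k(N)$, where $l\geq 1$ occurs $Nx_{k,l}$ times and the remaining entries are zero. Then
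$$Y_k(S)\le\sum_t\min\{s_k(t),|S|\}\qquad(S\subseteq\mathcal J_k),\tag{3}$$
with equality for $S=\mathcal J_k$.

**Lemma 1.** *There are pairwise disjoint sets $F_k\subseteq\mathcal J_k$ with the following property. Put*
$$H_k(t)=\{j\in\mathcal J_k\setminus F_k:Y_{k,j}\ge t\},\qquad d_k(t)=s_k(t)-|H_k(t)|.$$
*Then:*

*(a) $d_k(t)\ge0$, and $d_k(t')\le d_k(t)+1$ whenever $t\le t'$;*

*(b) $\sum_{t>i}d_k(t)\ge\sum_{j\in F_k}(Y_{k,j}-i)^+$ for $0\le i\le N$, with equality for $i=0$.*

*Proof.* We construct the sets and then check the two properties.

*Construction.* The right side of (3) is submodular, so the tight sets of product $k$ are closed under union and intersection. Take a maximal chain $\emptyset=T_0\subset T_1\subset\dots\subset\mathcal J_k$ of tight sets, and call the differences $T_i\setminus T_{i-1}$ the *blocks* of $k$.

Every tight set $T$ is a union of blocks, because $T_{i-1}\cup(T\cap T_i)$ is tight. If $y_{k,j}=0$ and $j\in\mathcal J_k$, then $\mathcal J_k\setminus\{j\}$ is tight, so $\{j\}$ is a block.

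Form a bipartite graph with a node for every buyer and a node for every block of every product. Join each block to its members, so that each edge corresponds to a variable $y_{k,j}$. On a cycle, all these variables would be positive. Alternately adding and subtracting a small $\varepsilon$, of either sign, would preserve all buyer totals and block totals, and hence feasibility. This is impossible at a vertex, so the graph is a forest.

Root each component at a buyer, and let $F_k$ consist of the children of the blocks of $k$. These sets are disjoint. Every block of $k$ has exactly one member outside $F_k$, namely its parent.

*Property (a).* Drop the index $k$. Consider a block $A=T_i\setminus T_{i-1}$ with parent $j$. Applying (3) to $T_i\setminus\{j\}$ and to $T_{i-1}\cup\{j\}$ gives
$$|\{t:s(t)\ge|T_i|\}|\ \le\ Y_j\ \le\ |\{t:s(t)>|T_{i-1}|\}|.$$
Put $s_A(t)=\min\{s(t),|T_i|\}-\min\{s(t),|T_{i-1}|\}$, which is non-increasing in $t$. The inequalities show that $s_A(t)>0$ for $t\le Y_j$, and that $s_A(t)<|A|$ for $t>Y_j$.

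Now $d(t)$ is the sum, over all blocks, of the nonnegative terms $s_A(t)-\mathbf 1[t\le Y_j]$. Suppose such a term increases from $t$ to $t'>t$. Then it increases by one, $t\le Y_j<t'$, and $s_A(t)=s_A(t')$. Hence $0<s_A(t)<|A|$, that is, $|T_{i-1}|<s(t)<|T_i|$. This holds for at most one block.

*Property (b).* Apply (3) to $S=\{j:Y_j>i\}$. It gives $Y(S)\le i|S|+\sum_{t>i}s(t)$, so
$$\sum_j(Y_j-i)^+\le\sum_{t>i}s(t).$$
Subtract the identity $\sum_{j\notin F}(Y_j-i)^+=\sum_{t>i}|H(t)|$. For $i=0$, equality follows from (2b). □

### 3.2. Forming the groups of one product

Fix a product $k$, and let $V_k$ be its contribution to the objective at $(x,y)$. A *cell* of $k$ is a pair $\omega=(C,t)$, where $C$ is a class not containing $k$ and $t\in\{1,\dots,N\}$ is the *time* of the cell. Put $Y_{C,j}=\sum_{k'\in C}Y_{k',j}$. A buyer $j\in F_k$ is *available* in $(C,t)$ if $Y_{C,j}\le N-t$.

**Lemma 2.** *One can assign a possibly empty group $G_k(\omega)$ to every cell so that*
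$$\sum_\omega f_k(G_k(\omega))\ge(c-2)NV_k.$$
*The group of a cell of time $t$ consists of members of $H_k(t)$ and of buyers available in that cell.*

*Proof.* Drop the index $k$. The proof has four steps.

*Availability.* The number of cells of time at most $i$ in which $j\in F$ is unavailable is
$$\sum_C\big(Y_{C,j}-(N-i)\big)^+\le\Big(\sum_CY_{C,j}-(N-i)\Big)^+\le(i-Y_j)^+,$$
by (2a). Therefore
$$\text{among any $i$ distinct cells of time at most $i$, buyer $j$ is available in at least }\min\{i,Y_j\}.\tag{4}$$

*Labelling.* Order $F$ by non-increasing reservation price. Let $F^h$ consist of the first $h$ buyers, and let $a_h(\omega)$ be the number of them available in $\omega$.

Start with $D_0=\emptyset$. For $i=1,\dots,N$, pool $D_{i-1}$ with the $c-1$ cells of time $i$. Give label $i$ to the $c-2$ cells of the pool with the smallest values of
$$\min\{h\ge0:a_h(\omega)\ge d(i)\},$$
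where $\min\emptyset=\infty$ and ties are broken arbitrarily. The remaining cells form $D_i$. Thus $|D_i|=i$, and the label of a cell is at least its time.

*Counting.* Split the labelled cells into $c-2$ sequences $\omega_1,\dots,\omega_N$, where $\omega_t$ has label $t$. We claim that every sequence satisfies, for all $h$,
$$\sum_{t=1}^N\min\{d(t),a_h(\omega_t)\}\ge Y(F^h).\tag{5}$$

Let $i$ be the largest index with $a_h(\omega_i)<d(i)$, or $0$ if there is none. By Lemma 1(b), the terms with $t>i$ sum to at least $\sum_{j\in F^h}(Y_j-i)^+$.

If $i\ge1$, the labelling rule and Lemma 1(a) give
$$a_h(\omega)\le d(i)-1\le d(t)\qquad(\omega\in D_i,\ t\le i).$$
For each $t\le i$ with $a_h(\omega_t)\ge d(t)$, replace $\omega_t$ by a different cell of $D_i$. We obtain $i$ distinct cells $\omega'_1,\dots,\omega'_i$ of time at most $i$, with $a_h(\omega'_t)\le\min\{d(t),a_h(\omega_t)\}$. By (4), the terms of (5) with $t\le i$ therefore sum to at least $\sum_{j\in F^h}\min\{i,Y_j\}$. Adding the two estimates proves (5).

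*Groups.* Since $Y(F)=\sum_td(t)$, inequality (5) with $h=|F|$ shows that a cell with label $t$ has at least $d(t)$ available buyers. Let its group consist of the first $d(t)$ of them together with $H(t)$. This is allowed because the sets $H(t)$ decrease with $t$. Unlabelled cells receive the empty group.

Along one sequence the group sizes are $s(1),\dots,s(N)$, so the total cost is $N$ times the fractional cost. Each $j\notin F$ occurs exactly $Y_j$ times. By (5), the members of $F^h$ occur at least $Y(F^h)$ times in total, with equality for $h=|F|$. Summation by parts shows that the total reservation price is at least $\sum_jr_jY_j$. Each of the $c-2$ sequences thus has surplus at least $NV_k$. □

### 3.3. Combining two classes

*Proof of Theorem 1.* Order the classes arbitrarily, and fix $C<C'$ and a time $t$. Sell each $k\in C$ to $G_k(C',t)$, and each $k'\in C'$ to $G_{k'}(C,N+1-t)$.

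Groups of products in the same class are disjoint. Suppose buyer $j$ belongs to the groups of both $k\in C$ and $k'\in C'$. Since $F_k\cap F_{k'}=\emptyset$, we may assume by symmetry that $j\notin F_{k'}$. Then $Y_{k',j}\ge N+1-t$. If $j\in F_k$, she is unavailable in $(C',t)$. If $j\notin F_k$, then $Y_{k,j}\ge t$, which violates (2a). Both cases are impossible.

The groups therefore form a configuration, of surplus at most $v_{C,C'}$. Over all pairs and times, every cell is used once. Lemma 2 and Proposition 1 give
$$N\sum_{\{C,C'\}}v_{C,C'}\ge(c-2)N\sum_kV_k=(c-2)Nv^*.\qquad\square$$

### 3.4. Tight instances

**Theorem 2.** *For singleton bundles, $\gamma(1)=1$, $\gamma(2)=2$, and $\gamma(m)=\frac{m(m-1)}{2(m-2)}$ for $m\ge3$. These values are approached with at most two price levels per product and at most two products per list.*

*Proof.* By Proposition 1, each product contributes at most $v$ to $(\mathrm{GPF}^+)$. This gives the upper bounds for $m\le2$, and Theorem 1 gives the others.

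For the lower bound, let $m\geq3$. Take a tournament on the products with out-degrees $o_k\ge1$, and numbers $\alpha_k\in[0,1]$ such that
$$\alpha_{k'}+\alpha_k(1-1/o_k)\le1\qquad\text{for every arc }k\to k'.\tag{6}$$
For each arc $k\to k'$, create $T$ buyers who value $k$ at 0 and $k'$ at 1. For each product, add one buyer who lists only that product and values it at 1.

Let $e_k$ be the number of buyers who value $k$ at 1, and put $a_k=e_k+(o_k-1)T+1$. The unit price of $k$ is 1 below volume $a_k$, and $(e_k-1)/a_k$ from $a_k$ on.

A group buying $k$ has surplus at most 1. Its surplus is positive only if it has at least $a_k$ members and includes all $e_k$ buyers of value 1. Such a group omits fewer than $T$ buyers of value 0, so it contains a buyer from every arc leaving $k$. Hence at most one product is profitable, and $v=1$.

In (1), spread weight $\alpha_k/(1+1/T)$ uniformly over the groups of size $a_k$ that contain all $e_k$ buyers of value 1. A buyer of value 0 lies in a fraction $1-1/o_k+1/(o_kT)$ of these groups. By (6), the weights are feasible, so $v^*\ge\sum_k\alpha_k/(1+1/T)$.

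It remains to choose the tournament.

- For odd $m$, take a regular tournament and $\alpha_k=\frac{m-1}{2(m-2)}$.
- For even $m$, take a regular tournament on $m-1$ products with $\alpha_k=\frac{m-2}{2(m-3)}$. Add a product $0$ with arcs to all the others and $\alpha_0=\frac{(m-1)(m-4)}{2(m-2)(m-3)}$.

In both cases (6) holds with equality and $\sum_k\alpha_k=\frac{m(m-1)}{2(m-2)}$. Now let $T\to\infty$. For $m=3$ all $\alpha_k$ equal 1, and deleting one product gives $\gamma(2)\ge2$. □

Adding a constant to all unit prices and reservation prices changes no surplus. The lower bound thus holds even for arbitrarily small percentage discounts.

Theorem 1 also covers some large catalogues. Join two products when some buyer lists both. If this graph is planar, the four color theorem gives $v^*\le3v$ for any number of products. The case $m=3$ shows that this constant is best possible.

## 4. General bundles

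### 4.1. An upper bound for step price functions

**Theorem 3.** *Suppose every price function takes at most $L$ values, and let $\ell=\min\{L,1+\log_2n\}$. For arbitrary bundles,*
$$v^*\le\big(1+8m\ell+64m\ln(4m)\big)\,v.$$

*Proof.* Start with the support of an optimal $\lambda$ in (1). We delete some configurations and round the survivors.

*Deletion.* For a product $k$ used by a survivor, let $a_k\geq 1$ be the least volume whose price equals the price at the largest surviving volume. Let $Z_k=\sum_\sigma\lambda_\sigma z_k(\sigma)$, summed over the survivors.

While some such $k$ has $Z_k<4a_k+16\ln(4m)$, delete all survivors with $z_k(\sigma)\ge a_k/2$ and update these quantities. One round deletes weight at most
$$2Z_k/a_k<8+32\ln(4m)/a_k.$$
Between successive rounds for $k$, the number $a_k$ more than halves and moves to another price level. There are thus at most $\ell$ rounds for $k$, and their values $1/a_k$ sum to at most 2. The deleted configurations contribute at most $m(8\ell+64\ln(4m))v$ to (1).

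*Rounding.* Let $W$ be the contribution of the survivors. We show that $W\le v$. The options of buyer $j$ are to buy nothing or to buy a bundle $\sigma_j$ of a survivor. Evaluate them at the prices $p_k(a_k)$, so that $\sigma_j$ is worth at least $u_\sigma(j)$. Let $U$ be the sum of the buyers' best option values.

Independently for each $j$, choose $\sigma_j$ with probability $\lambda_\sigma/2$ for every survivor containing her. With the remaining probability, choose her best option. The shortfall of the total value from $U$ is nonnegative and has expectation at most $(U-W)/2$. By Markov's inequality, the total value is at least $W$ with probability at least $1/2$.

The volume of a product $k$ used by a survivor is a sum of independent indicators, with mean at least $Z_k/2\ge2a_k+8\ln(4m)$. By the Chernoff bound, it is below $a_k$ with probability at most $1/(4m)$. Some outcome therefore reaches all the thresholds and has surplus at least $W$. □

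### 4.2. Lower bounds

**Lemma 3.** *Let $b_1,\dots,b_N$, $N\ge2$, be bundles of size $d$, any two of which share fewer than $d/3$ products. There is an instance with $v=1$ and $v^*\ge N/2$ in which product $k$ has at most $1+|\{t:k\in b_t\}|$ price levels.*

*Proof.* Let $Q$ be a large multiple of $N$ and put $n_t=Q^{2t}$. The *level* of a product is the largest $t\in\{0,\dots,N\}$ such that its volume is at least $n_t$. An unused product has level 0. The unit price at level $t$ is $Q^{-t}$.

Create sets $G_1,\dots,G_N$ of buyers with $|G_t|=n_t$ and $|G_s\cap G_t|=n_s/N$ for $s<t$, with no buyer in three sets. The members of $G_t$ value $b_t$ at $dQ^{-t}+Q^{-2t}$. Selling $b_t$ to $G_t$ gives surplus 1. Giving each of these configurations weight $1/2$ shows that $v^*\ge N/2$.

Suppose that, for arbitrarily large $Q$, some configuration has surplus greater than 1. Asymptotic notation refers to $Q\to\infty$ with $N$ and $m$ fixed. Say that a buyer who receives $b_t$ has *type* $t$, and let $x_t\le n_t$ be the number of such buyers. We use two facts:

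- Type $t$ contributes at most $O(Q^t)$ to the surplus.
- If $b_t$ contains a product of level $s<t$, each buyer of type $t$ has utility at most $-Q^{-s}/2$.

*The highest level.* Let $\tau$ be the highest level of a product. The second fact gives $\tau\ge1$. Type $\tau$ contributes at most 1, and the lower types contribute at most $O(Q^{\tau-1})$. The second fact then gives $x_t=O(Q^{2\tau-1})$ for $t>\tau$.

Thus $x_t=o(n_\tau)$ for all $t\ne\tau$. Only products of $b_\tau$ can have level $\tau$, and $x_\tau=(1-o(1))n_\tau$. All products of $b_\tau$ have level $\tau$, since otherwise type $\tau$ would lose $\Omega(Q^{\tau+1})$.

*The next level.* Let $\rho<\tau$ be the highest level outside $b_\tau$. If $\rho=0$, all buyers of other types have negative utility, and the surplus is at most 1. Hence $\rho\ge1$.

Call a buyer a *filler* if her type exceeds $\rho$ and differs from $\tau$. Put $g=|b_\rho\cap b_\tau|$. The non-fillers contribute at most $(g+o(1))Q^\rho$. A filler of type $t$ has utility at most $-(1-o(1))Q^{-\rho}\,|b_t\setminus b_\tau|$.

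Let $U$ be the set of products of level $\rho$ outside $b_\tau\cup b_\rho$. Each of them is bought by at least $(1-o(1))n_\rho$ fillers, so the fillers lose at least $(|U|-o(1))Q^\rho$. It follows that $|U|\le g<d/3$.

Every filler's bundle therefore contains a product outside $b_\tau\cup b_\rho\cup U$, and this product has level below $\rho$. Each filler loses at least $Q^{1-\rho}/2$, so there are only $O(Q^{2\rho-1})$ fillers.

*Contradiction.* The types other than $\tau$ and $\rho$ now have $o(n_\rho)$ buyers in total. A product of $b_\tau\setminus b_\rho$ has level $\tau$, so $x_\tau\ge n_\tau-o(n_\rho)$. A product outside $b_\tau$ has level $\rho$, so $x_\rho\ge n_\rho-o(n_\rho)$. This contradicts
$$x_\tau+x_\rho\le|G_\tau\cup G_\rho|=n_\tau+n_\rho-n_\rho/N.$$
Hence $v=1$ for large $Q$.

Finally, remove the discount threshold $n_t$ from product $k$ whenever $k\notin b_t$. This only raises prices, and it preserves the surplus of each $G_t$. □

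**Theorem 4.** *For $m\ge32$ and $2\le L\le m/8$, there are instances with bundles of size four, at most $L$ price levels per product, and $v^*/v\ge m(L-1)/16$. For $m\ge64$, there are instances with unrestricted bundle sizes and price levels for which $v^*/v\ge2^{\lfloor m/64\rfloor-1}$.*

*Proof.* Choose a prime $q$ with $m/8<q\le m/4$, and use the products $\{0,1,2,3\}\times\mathbb F_q$. Take the bundles $\{(i,a+is):0\le i\le3\}$, for all $a\in\mathbb F_q$ and for $L-1$ slopes $s$. Any two share at most one product, and each product lies in $L-1$ of them. Apply Lemma 3 with $N=q(L-1)$.

For the second claim, let $d=\lfloor m/64\rfloor$. View a word of length $d$ over 64 letters as a bundle of (position, letter) pairs. At most $2^d64^{2d/3}=32^d$ words agree with a given word in at least $d/3$ positions. A greedy choice thus gives $2^d$ bundles to which Lemma 3 applies. □

### 4.3. A bound in terms of the number of products alone

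**Theorem 5.** *For $m\ge2$ products, arbitrary bundles and arbitrary non-increasing prices, $v^*/v\le2^{2^{O(m\log m)}}$.*

*Proof.* Normalize $v=1$, and take an optimal $\lambda$ supported on configurations of positive surplus. Then $\mu(\sigma)=\lambda_\sigma w(\sigma)/v^*$ is a probability distribution. A fixed buyer belongs to a $\mu$-random configuration with probability at most $1/v^*$. We find a structured list of nearly disjoint configurations and merge them.

*Step 1: colors.* Put $R=2m$. The *scale* of a product used by $\sigma$ is $s_k(\sigma)=\lfloor\log_Rz_k(\sigma)\rfloor$. The *depth* of a buyer is $\delta_\sigma(j)=\min_{k\in\sigma_j}s_k(\sigma)$.

Let $P(\sigma)=\sum_ju_\sigma(j)^+$, and let $P_k(\sigma)$ be the same sum over the buyers of depth at least $s_k(\sigma)$. Since $w(\sigma)>0$, any subset of the buyers of $\sigma$ has total utility at least $-P(\sigma)$.

Consider an ordered pair with $P(\sigma)\le P(\sigma')$. Choose a product $h$ of largest scale in $\sigma'$ subject to
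$$P_h(\sigma')\ge\min\{P(\sigma'),P(\sigma)+1\}.$$
A product of smallest scale always qualifies. Since $w(\sigma')\le1$, this choice gives
$$P_h(\sigma')\ge\max\{P(\sigma),w(\sigma')\},\qquad\sum_{j:\ \delta_{\sigma'}(j)>s_h(\sigma')}u_{\sigma'}(j)^+\le P(\sigma)+1.\tag{7}$$
The *color* of the pair records $h$, the products used by each configuration, and the weak ordering of all their scales. There are at most $\chi=m(2m+1)^{2m}$ colors.

*Step 2: a good list.* Put $f=4m(R+1)$ and $t=3f+7$. A list of $t$ configurations is *good* if:

1. $P$ is non-decreasing along the list, and all pairs (earlier, later) have the same color;
2. for every entry $\sigma$ and every product $k$ it uses, the buyers shared with other entries account for at most a quarter of $z_k(\sigma)$ and at most half of $P_k(\sigma)$.

By Ramsey's theorem, every $\chi$-coloring of the pairs of $T=\chi^{\chi t}$ objects has a monochromatic set of size $t$. We may assume $v^*\ge12mT^2$, since otherwise the theorem holds.

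Draw $T$ independent samples from $\mu$. By Markov's inequality, condition 2 fails for the whole sample with probability at most $Tm\cdot6T/v^*\le1/2$. When it holds, sorting by $P$ and applying Ramsey's theorem yields a good sublist. There are at most $T^t$ ordered sublists. Hence $t$ independent samples form a good list with probability at least $\eta=1/(2T^t)$.

Name the entries in order: $A$, then $f$ *volume entries*, then $2f+4$ *surplus entries*, then $X$, then $B$. By averaging, fix all entries except $X$ so that the set $\mathcal X$ of choices of $X$ giving a good list has $\mu(\mathcal X)\ge\eta$.

All entries use the same products, and we ignore the other products. All entries order their own scales in the same way. A comparison between a scale of an earlier entry and a scale of a later entry holds for all such pairs if it holds for one. In particular, the scale of each product is strictly *rising*, strictly *falling*, or *constant* along the list.

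*Step 3: products left to $B$.* Let $h$ be the product in the common color, and put $\theta=s_h(B)$. If some falling product has scale below $\theta$ in $A$, let $k_0$ be one of largest scale. Let $Z$ consist of the products whose scale is at most that of $k_0$. If there is no such product, let $Z=\emptyset$.

The products of $Z$ have scale below $\theta$ in both $A$ and $B$, so $h\notin Z$. Consequently, the buyers counted in $P_h$ buy nothing from $Z$.

Let $M$ be a volume entry. A falling product $k\notin Z$ has $s_k(A)\ge s_h(B)$, and therefore
$$s_k(M)\ge\theta.\tag{8}$$
For all $l\in Z$ and $k\notin Z$, we also have
$$s_l(M)<s_{k_0}(A)<s_k(M).$$
The first inequality holds because $k_0$ is falling. The second follows from (8) if $k$ is falling, and from $s_k(M)\ge s_k(A)$ otherwise. Thus $z_l(M)<z_k(M)/R$. At most half of the buyers of $k$ in $M$ therefore buy a product of $Z$.

*Step 4: merging.* Call a buyer *private* if she belongs to only one fixed entry. Build a configuration $\beta$ from the following buyers, each with her bundle from the indicated entry:

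- **(i)** from $A$, the buyers with $\delta_A(j)\ge\theta$ who either are not in $B$ or have $\delta_A(j)<\delta_B(j)$;
- **(ii)** from $B$, all buyers not taken in (i);
- **(iii)** from the volume entries, the private buyers whose bundles avoid $Z$;
- **(iv)** from the surplus entries, the private buyers of positive utility whose bundles avoid $Z$.

Products of $Z$ occur only in (ii). Their buyers in $B$ have depth below $\theta$, so these products keep their full volume from $B$.

We claim that each $k\notin Z$ has at least the volume in $\beta$ that it has in any entry, including any $X\in\mathcal X$. Let $M$ be the volume entry minimizing $\zeta=z_k(M)$. By Step 3 and condition 2, part (iii) supplies at least $f\zeta/4=m(R+1)\zeta$ units. There are three cases.

- *Constant.* Every entry has volume below $R\zeta$.
- *Rising.* The largest volume is $z_k(B)$. A buyer of $k$ in $B$ who is taken in (i) buys in $A$ some product $l$ with $s_l(A)<s_k(B)$. Hence $s_l(A)<s_k(M)$. There are at most $m\zeta$ such buyers.
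- *Falling.* The largest volume is $z_k(A)$. Consider a buyer of $k$ in $A$ who is not taken in (i). If her depth is below $\theta$, she buys in $A$ some $l$ with $s_l(A)<s_k(M)$, by (8). Otherwise she buys in $B$ some $l$ with $s_l(B)\le s_k(A)$, and hence $s_l(B)\le s_k(M)$. There are at most $m\zeta+mR\zeta$ such buyers.

In each case, part (iii) covers the missing units. Every buyer of $\beta$ thus has at least the utility that she had in the entry from which she was taken.

Let $P^*$ be the value of $P$ at the last volume entry. Part (i) contributes at least $-P^*$, and part (iii) at least $-fP^*$. The buyers removed from $B$ have depth above $\theta$, so (7) shows that part (ii) contributes at least $-P^*-1$. By (7) and condition 2, part (iv) contributes at least $(2f+4)P^*/2$. Hence $w(\beta)\ge-1$.

*Step 5: adding the remaining buyers.* Consider a buyer outside all fixed entries. Among the $X\in\mathcal X$ in which she has positive utility and a bundle avoiding $Z$, choose one maximizing her utility, if any exists. Add her to $\beta$ with that bundle.

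No price rises, and by Step 4 she obtains at least that utility. The weights $\lambda_X$ of the configurations containing her sum to at most 1. By condition 2 and (7), the total gain from all such buyers is at least
$$\sum_{X\in\mathcal X}\lambda_X\frac{P_h(X)}2\ \ge\ \sum_{X\in\mathcal X}\lambda_X\frac{w(X)}2\ \ge\ \frac{\eta v^*}2.$$
The resulting surplus is at most $v=1$. Therefore $v^*\le4/\eta=8T^t=2^{2^{O(m\log m)}}$. □

## 5. Conclusions

The number of products bounds the payout needed to stabilize a buyer coalition, relative to its surplus, whatever the number of buyers. For singleton bundles we found the exact bound. It is also the worst-case gap that remains in the Generic Price Function formulation after all valid single-product inequalities have been added. Any smaller guarantee in these variables requires inequalities that link products.

With bundles, finer price lists can make stability much more expensive. Our lower-bound instances use very many buyers, which Theorem 3 shows to be necessary when the ratio is much larger than $m\log m$. We have not determined the growth rate for unrestricted bundles and price lists, where Theorems 4 and 5 leave a gap between exponential and doubly exponential.
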